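# The Price of Learning the Prior in Meta Simple Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a meta-learner can approach the best algorithm that knows the prior, in the linear Gaussian model of Azizi et al. (2022). The *price* of a learner is its meta simple regret minus that of this oracle. Over $m$ tasks with horizon $n$ in fixed dimension, the worst-case price is $\tilde\Theta(m^{2/3}/\sqrt n)$ in the frequentist setting. Under a sufficiently diffuse meta-prior, it is $\tilde\Theta(\sqrt{m/n})$. When the tasks are similar, both rates are linear in the dimension. Thus the known frequentist term $n\sqrt m$ can be replaced by one that decreases with $n$, but no frequentist learner approaches the optimal oracle at rate $\sqrt m$. This remains true with three independent arms, where we find the exact exponent of $m$. It varies continuously with the prior variance.

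## 1 Introduction

We consider *meta simple regret minimization (meta SRM)*. An agent meets $m$ bandit tasks drawn from one unknown prior. It experiments for $n$ rounds in each task and is judged only by the arm that it then recommends. Azizi et al. (2022) introduced this problem. They proved regret $\tilde O(\sqrt{m/n}+m/\sqrt n)$ with a known meta-prior and $\tilde O(n\sqrt m+m/\sqrt n)$ without one, and read the first terms as the cost of learning the prior.

These bounds leave open what meta-learning can achieve. Their oracle is Thompson sampling (TS), and a fixed design that ignores the prior already has regret $O(m/\sqrt n)$. No learner can beat the *Bayes-optimal* policy for the true prior, so we measure the distance to that policy.

An example shows the difficulty. A retailer tests a discount and a layout before each campaign. The effect of the discount changes between campaigns, while that of the layout does not. An oracle already knows the best layout and spends every test on the discount. A learner must divert tests to the layout, and each diverted test makes the current decision slightly worse. Recommending a layout teaches it nothing, because recommendations yield no feedback.

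Our contributions are as follows. First, we show that the Bayesian price is $\tilde\Theta(d\sqrt{m/n})$ for similar tasks in dimension $d$ (Section 3). Second, we show that the frequentist price is $\tilde\Theta(d\,m^{2/3}/\sqrt n)$ (Section 4). The two settings therefore differ in their dependence on $m$, and agree in their dependence on $n$. The lower bounds apply to all algorithms, and the rates in $m$ and $n$ do not require similar tasks. Finally, we solve a three-armed problem, and extend the lower bounds to finite arm sets with isotropic priors (Section 5).

One tool may be useful elsewhere. It is a second-order bound on the sensitivity of Bayes-optimal policies to the prior mean (Section 3.1), which needs no description of those policies.

## 2 Problem Setup

The arm set $\mathcal A\subset\mathbb R^d$ is compact, spans $\mathbb R^d$, and has $K\le\infty$ elements. The task parameters $\mu_1,\dots,\mu_m$ are i.i.d. from $P_{\theta_*}=\mathcal N(\theta_*,\Sigma_0)$. The matrix $\Sigma_0\succeq0$ is known and $\theta_*$ is not. Pulling arm $a$ in task $s$ yields $a^\top\mu_s$ plus standard Gaussian noise. After $n$ pulls, the agent recommends $\hat A_s$ and loses $\max_a(a-\hat A_s)^\top\mu_s$. Its expected total loss is $\mathrm{SR}(m,n,\theta_*)$.

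Let $\mathrm{SR}(\pi,\theta)$ be the expected loss of a single-task policy $\pi$ under $P_\theta$, and let $\mathrm{SR}^*(\theta)=\min_\pi\mathrm{SR}(\pi,\theta)$. Backward induction gives a minimizer $\pi_\theta$, measurable in $\theta$, that recommends an arm with the highest posterior mean. The *frequentist price* is
$$\mathrm{PR}(m,n,\theta_*)=\mathrm{SR}(m,n,\theta_*)-m\,\mathrm{SR}^*(\theta_*).$$
Every task contributes a nonnegative amount to it. Given a meta-prior $Q=\mathcal N(\psi_q,\Sigma_q)$ with $\Sigma_q\succ0$, the *Bayesian price* is
$$\mathrm{BPR}(m,n)=\mathbb E_{\theta_*\sim Q}\,\mathrm{PR}(m,n,\theta_*).$$

Throughout, $c$ and $C$ are positive universal constants. We write $\|v\|_{\mathcal A}=\max_a|a^\top v|$ and $\sigma_0^2=\max_aa^\top\Sigma_0a$, and set
$$D=\min\{d,\log 2K\},\qquad r=\sqrt{dD/n},\qquad \kappa=1+n\sigma_0^2/d,\qquad \Lambda=1+\log\kappa .$$
We call the tasks *similar* when $\kappa=O(1)$. The main experiments of Azizi et al. (2022) have $\kappa\le1.01$. Except in Proposition 2 and Section 5.1, we assume $n\ge2d$.

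Both of our algorithms use the following routine, called `explore`. It pulls arms $a_1,\dots,a_n$ that maximize the determinant of $V=\sum_ta_ta_t^\top$, and recommends the best arm for the least-squares estimate.

**Lemma 1.** *We have $\max_aa^\top V^{-1}a\le2d/n$. The expected loss of `explore` is at most $Cr$ on every task. Hence $\mathrm{SR}^*(\theta)\le Cr$.*

One such task estimates $\theta_*$ with covariance $W=\Sigma_0+V^{-1}$. We let $\beta$ be the largest eigenvalue of $\Sigma_q^{-1}W$, so the meta-prior is worth at most $\beta$ exploration tasks.

## 3 Bayesian Meta-SRM

The algorithm `B-metaSRM` of Azizi et al. (2022) passes the predictive distribution of $\mu_s$ to a base algorithm. The obvious way to compete with our oracle is to make that base algorithm Bayes-optimal. This fails.

**Proposition 2.** *Let $\mathcal A=\{e_1,e_2\}$, $\Sigma_0=\mathrm{diag}(\frac1n,\frac1{4n})$ and $Q=\mathcal N(0,\frac1{4n}I)$. With a Bayes-optimal base algorithm, `B-metaSRM` has $\mathrm{BPR}(m,n)\ge m/(20\sqrt n)$.*

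The proof, in Appendix B, shows that arm 2 is never pulled. We therefore explore deliberately.

> **Algorithm 1.** Run `explore` in the first $m_0$ tasks. In each later task, draw $\theta'$ from the posterior of $\theta_*$ given all earlier tasks, and run $\pi_{\theta'}$.

### 3.1 Sensitivity of the Optimal Policy

Fix a measurable best-arm map $A^*(\mu)$. Let $a_*(\theta)$ be the mean of $A^*(\mu)$ under $P_\theta$. Let $\bar a(\theta)$ be the mean arm recommended by $\pi_\theta$ under $P_\theta$. Set $\gamma(\theta)=\Sigma_0^{1/2}(a_*(\theta)-\bar a(\theta))$.

**Proposition 3 (Sensitivity).** *Let $\theta-\theta'=\Sigma_0^{1/2}u+v$ and $h^2=\|u\|^2+n\|v\|_{\mathcal A}^2$. Then $\|\gamma(\theta')\|\le Cr\sqrt\Lambda$ and*
$$\mathrm{SR}(\pi_{\theta'},\theta)-\mathrm{SR}^*(\theta')\le\big(a_*(\theta)-\bar a(\theta')\big)^\top v+\gamma(\theta')^\top u+Cr\Lambda h^2e^{C\Lambda h^2}.\tag{1}$$

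The proof is in Appendix A. An error $v$ biases every observed reward. A policy could add that bias to its own observations, so an optimal policy is insensitive to it at first order.

### 3.2 Bayesian Regret Analysis

**Theorem 4.** *With $m_0=\lceil(\kappa\beta)^{1/4}\sqrt m\,\rceil$, Algorithm 1 satisfies*
$$\mathrm{BPR}(m,n)\le C(\kappa\beta)^{1/4}\sqrt{dDm/n}+O(m^{3/8})$$
*as $m\to\infty$. The last term depends on $n,\mathcal A,\Sigma_0,\Sigma_q$ and is uniform in $\psi_q$.*

The proof is in Appendix B. For bounded $\kappa$ and $\beta$, the leading term has the same form as the term $\tilde O(\sqrt{dm\log K/n})$ of Azizi et al. (2022). Here it is added to the smallest possible regret, $m\,\mathbb E\,\mathrm{SR}^*(\theta_*)$, with coefficient one.

### 3.3 Lower Bound

Let $\ell=1+(\log m)/d$.

**Theorem 5 (Bayesian Lower Bound).** *For each odd $d\ge5$ and each $n\ge2d$, there are $\mathcal A$ and $\Sigma_0$ with $\kappa\le2$ and the following property. For every $m$ and every $1\le b\le(m^2\ell)^{1/3}$, there is a Gaussian meta-prior with $b\le\beta\le Cb$ under which every algorithm has*
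$$\mathrm{BPR}(m,n)\ge c\,(b/\ell)^{1/4}\,d\sqrt{m/n}.$$
*For fixed $b$, only the mean of this meta-prior depends on $m$.*

We describe the instance in Section 5.2 and prove the theorem in Appendix D. It matches Theorem 4 in $m$, $n$, $d$ and $\beta$, up to the factor $\ell^{1/4}$.

Note that a more concentrated meta-prior can have a higher price. It keeps $\theta_*$ near a point where the oracle's recommendation changes abruptly.

## 4 Frequentist Meta-SRM

Without a meta-prior, we use the explore-then-commit scheme of `f-metaSRM` (Azizi et al., 2022), with two changes. An exploration task uses its whole budget, and the base algorithm is Bayes-optimal.

> **Algorithm 2.** Run `explore` in the first $\min\{m_0,m\}$ tasks, and let $\hat\theta$ be the average of their least-squares estimates. Run $\pi_{\hat\theta}$ in every later task.

### 4.1 Frequentist Regret Analysis

**Theorem 6.** *Let $\bar\kappa=\min\{\kappa,\Lambda d\}$. For a suitable $m_0$ and all $\theta_*\in\mathbb R^d$, Algorithm 2 satisfies*
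$$\mathrm{PR}(m,n,\theta_*)\le C\sqrt{dD/n}\,\Big(\bar\kappa^{1/3}m^{2/3}+\sqrt{\Lambda dDm}\Big).\tag{2}$$
*For another choice of $m_0$, which depends on $Q$ only through $\beta$, it satisfies*
$$\mathrm{BPR}(m,n)\le C\sqrt{dDm/n}\;\Big(\sqrt{\bar\kappa\beta}+\Lambda dD\Big)^{1/2}.\tag{3}$$

The proof is in Appendix C. For fixed $d$ and $\beta$, the bounds are $\tilde O(m^{2/3}/\sqrt n)$ and $\tilde O(\sqrt{m/n})$, and they depend on $\sigma_0$ only logarithmically. They also hold against oracle TS, whose regret is at least $\mathrm{SR}^*$. In particular, no term that grows with $n$ is needed.

### 4.2 Lower Bound

Take $b=(m^2\ell)^{1/3}$ in Theorem 5 and bound the average over $\theta_*$ by the supremum.

**Corollary 7 (Frequentist Lower Bound).** *On the instance of Theorem 5, every algorithm has, for every $m$,*
$$\sup_{\theta_*}\mathrm{PR}(m,n,\theta_*)\ge c\,\ell^{-1/6}\,\frac{d\,m^{2/3}}{\sqrt n}.$$

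For similar tasks and $m\ge d^6$, this matches (2) up to $\ell^{1/6}$. If also $m\le e^d$, it matches up to a universal constant.

The instance does not depend on $m$. So no bound of the form $f(n,d)\sqrt m\,\mathrm{polylog}(m)$ holds against the optimal oracle. This does not contradict the bounds of Azizi et al. (2022), whose oracle is weaker.

## 5 Meta-Learning Examples

A learner can explore cheaply whenever its current decision is nearly settled before the budget runs out. The two examples below differ in how often this happens.

### 5.1 Gaussian Multi-Armed Bandits

Suppose that each task compares one new treatment with two controls whose means do not change.

**Theorem 8 (Exact Exponent).** *Fix $n\ge2$ and $\sigma_0>0$. Let $\mathcal A=\{e_1,e_2,e_3\}$, $\Sigma_0=\mathrm{diag}(\sigma_0^2,0,0)$ and $\nu=(n-1)(1+n\sigma_0^2)$. As $m\to\infty$,*
$$\inf_{\text{algorithms}}\ \sup_{\theta_*\in[-1,1]^3}\mathrm{PR}(m,n,\theta_*)=m^{\frac{\nu+2}{2\nu+3}+o(1)}.$$

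The proof is in Appendix E. The exponent lies strictly between $1/2$ and $2/3$. An optimal learner gives its last pull to a control only when the first $n-1$ rewards are decisive. Doing so in a fraction $\epsilon$ of the tasks costs about $\epsilon^{1+\nu}$ per task.

### 5.2 Linear Gaussian Bandits

To reach $m^{2/3}$, we use a decision that is never settled. Let $d=2k+1$. For $x,y\in\mathbb R^k$, put $a(x,y)=(x,y,\|x\|^2/2)$. Define
$$\mathcal A_\infty=\{a(x,y):\|x\|^2+\|y\|^2\le1,\ \|y\|\le\tfrac12\},\qquad\Sigma_0=\mathrm{diag}\big(\tfrac knI_k,\,0,\,0\big).\tag{4}$$
A task has $\mu=(\xi,\phi,-\alpha)$, and only $\xi$ varies between tasks. The mean reward is
$$x^\top\xi-\tfrac\alpha2\|x\|^2+y^\top\phi .$$

Choosing $x$ amounts to estimating $\xi$ under squared loss, so all information about $\xi$ has value. The constraint $\|x\|^2+\|y\|^2\le1$ makes information about $\phi$ displace information about $\xi$.

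Neither infinitely many arms nor an exactly singular covariance is needed, if the instance may depend on $m$.

**Corollary 9.** *For every $m$, the lower bounds of Theorem 5 and Corollary 7 hold for an instance with at most $(Cm)^{2d}$ arms in the unit ball and $\Sigma_0=\sigma_0^2I$, where $\sigma_0^2\le d/n$.*

This is the frequentist linear model in Section 5.2 of Azizi et al. (2022). The proof is in Appendix D.

## 6 Related Work

The closest work is Azizi et al. (2022). Their lower bound adapts that of Simchowitz et al. (2021) and concerns the sensitivity of TS to a wrong prior. It does not restrict other meta-learners. Kveton et al. (2021) and Basu et al. (2021) learn priors for cumulative regret, where the rewards that define the objective are observed. Algorithm 1 takes meta-posterior sampling from the former, and its analysis starts from the exchangeability argument of Osband et al. (2013).

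For a single task, Komiyama et al. (2021) find the $1/n$ rate of Bayesian simple regret in Bernoulli bandits under a fixed smooth prior. Nguyen et al. (2025) observe that a prior-dependent allocation can ignore a low-variance arm, which is the effect behind Proposition 2. You (2026) compares empirical Bayes designs with an oracle design, using studies that are already available. Adusumilli et al. (2026) treat empirical Bayes estimation after adaptive experiments. In our setting, the learner pays for the data from which it learns the prior.

The exponent $2/3$ is familiar from partial monitoring (Bartók et al., 2014; Kirschner et al., 2020), where informative actions carry a cost. In SRM every pull is free, and a cost has to come from the value of the information that the pull displaces. Theorem 8 shows that this cost can be superlinear in the exploration rate, which produces a continuum of exponents.

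Our bound on learning the direction of $\phi$ follows an idea of Rusmevichientong and Tsitsiklis (2010). The learner in Theorem 8 uses stochastic curtailment (Lan et al., 1982). Lemma 1 is a standard exchange argument; see Madan et al. (2019).

## 7 Conclusions and Future Work

In the worst case, the optimal meta simple regret exceeds that of the oracle by $\tilde\Theta(m^{2/3}/\sqrt n)$. With a diffuse meta-prior, the excess is $\tilde\Theta(\sqrt{m/n})$.

Three questions remain. For dissimilar tasks, our frequentist bounds differ by a factor $\tilde O(d^{1/3})$. We do not know the worst-case price for a fixed number of arms and a general covariance. Finally, our algorithms call a Bayes-optimal planner, and we make no claim that they are computationally efficient.

## A Sensitivity Analysis

For a real random variable, $\|\cdot\|_p$ denotes its $L^p$ norm. We use two standard facts about $Z\sim\mathcal N(0,\Gamma)$. For any seminorm $N$ with $\mathbb EN(Z)^2>0$,
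$$\mathbb E\|Z\|_{\mathcal A}^2\le CD\max_aa^\top\Gamma a,\qquad \mathbb E\exp\frac{N(Z)^2}{C\,\mathbb EN(Z)^2}\le2.\tag{5}$$

**Proof of Lemma 1.** Replacing $a_t$ by $a$ multiplies $\det V$ by
$$(1-a_t^\top V^{-1}a_t)(1+a^\top V^{-1}a)+(a^\top V^{-1}a_t)^2,$$
which is at most one. Summing over $t$ gives $(n-d)(1+a^\top V^{-1}a)+a^\top V^{-1}a\le n$. Hence $a^\top V^{-1}a\le d/(n-d+1)\le 2d/n$.

The least-squares error is $\zeta\sim\mathcal N(0,V^{-1})$, and the loss is at most $2\|\zeta\|_{\mathcal A}$. Now apply (5). ∎

**Proof of Proposition 3.** Let $\mathbb E'$ refer to running $\pi_{\theta'}$ on $\mu=\theta'+\Sigma_0^{1/2}\eta$, with rewards $Y_t=A_t^\top\mu+\varepsilon_t$. Here $\eta$ and $\varepsilon$ are standard Gaussian. Let $\Delta=\max_a(a-\hat A)^\top\mu$.

*Moments of the loss.* Let $\hat\mu$ be the final posterior mean. Then $\Delta\le2\|\mu-\hat\mu\|_{\mathcal A}$. By Jensen's inequality, each $L^p$ norm of $\Delta$ is at most four times that of $\|\Sigma_0^{1/2}\eta\|_{\mathcal A}$. In particular, $\|\Delta\|_2\le Cr\sqrt\kappa$. Lemma 1 gives $\|\Delta\|_1\le Cr$. Take $p=2\Lambda$. Hölder's inequality gives, for every $X$,
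$$\mathbb E'[\Delta|X|]\le\|\Delta\|_1^{1-2/p}\|\Delta\|_2^{2/p}\|X\|_p\le Cr\|X\|_p.\tag{6}$$

*Change of measure.* Define
$$S=u^\top\eta+\sum_t\varepsilon_tA_t^\top v,\qquad q=\|u\|^2+\sum_t(A_t^\top v)^2\le h^2,\qquad L=e^{S-q/2}.$$
After reweighting by $L$, we have $\eta\sim\mathcal N(u,I)$, and the variables $\varepsilon_t-A_t^\top v$ are independent standard Gaussians. The policy is then running on the task $\mu+v\sim P_\theta$. Its loss on that task is at most $\Delta+(A^*(\mu+v)-\hat A)^\top v$. Therefore
$$\mathrm{SR}(\pi_{\theta'},\theta)\le\mathbb E'[L\Delta]+a_*(\theta)^\top v-\mathbb E'[L\hat A^\top v].$$

*Stationarity.* Consider the policy that feeds $Y_t+zA_t^\top v$ to $\pi_{\theta'}$. Its regret under $P_{\theta'}$ is $\mathbb E'[L\Delta]$, with $(0,zv)$ in place of $(u,v)$. By optimality, this is minimized at $z=0$. Differentiating gives $\mathbb E'[\Delta\sum_t\varepsilon_tA_t^\top v]=0$.

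Put $\tilde\gamma=\mathbb E'[\Delta\eta]$, so that $\mathbb E'[S\Delta]=\tilde\gamma^\top u$. We obtain
$$\mathrm{SR}(\pi_{\theta'},\theta)-\mathrm{SR}^*(\theta')\le(a_*(\theta)-\bar a(\theta'))^\top v+\tilde\gamma^\top u+R,\tag{7}$$
where
$$R=\mathbb E'[(L-1-S)\Delta]-\mathbb E'[(L-1)\hat A^\top v].$$

*The remainder.* The variable $S$ is $h^2$-sub-Gaussian. With $x=S-q/2$, we have $|L-1-S|\le q/2+x^2e^{|x|}$. Hence
$$\|L-1-S\|_p\le h^2/2+\|x\|_{4p}^2\,\|e^{|x|}\|_{2p}\le C\Lambda h^2e^{C\Lambda h^2}.$$
Pinsker's inequality gives $\mathbb E'|L-1|\le h$, and $|\hat A^\top v|\le h/\sqrt n\le Crh$. Together with (6), these give $|R|\le Cr\Lambda h^2e^{C\Lambda h^2}$.

*Identifying $\tilde\gamma$.* Applying (6) to $X=e^\top\eta$ for unit vectors $e$ gives $\|\tilde\gamma\|\le Cr\sqrt\Lambda$. Now take $\theta=\theta'$ and $v=-\Sigma_0^{1/2}u$ in (7). This gives $0\le(\tilde\gamma-\gamma(\theta'))^\top u+O(\|u\|^2)$ for all small $u$. So $\tilde\gamma=\gamma(\theta')$. ∎

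## B Bayesian Analysis

**Proof of Proposition 2.** Suppose that arm 2 has not been pulled before task $s$. Under the predictive distribution, the arms are independent with precisions $\lambda_1\le n$ and $\lambda_2=2n$. The $j$-th pull of arm $i$ changes its posterior mean by a centered Gaussian with variance $1/((\lambda_i+j-1)(\lambda_i+j))$. The sum $\tau$ of these variances over the task reaches its maximum $\tau^*$ only if arm 1 is pulled $n$ times.

A policy's expected payoff is at most a constant plus $\mathbb E(\hat\mu_1-\hat\mu_2)_+$, with equality for the best recommendation. Adding a conditionally $\mathcal N(0,\tau^*-\tau)$ variable to $\hat\mu_1-\hat\mu_2$ makes it Gaussian with variance $\tau^*$. This strictly increases the expectation unless $\tau=\tau^*$ almost surely. So an optimal policy pulls only arm 1. By induction, arm 2 is never pulled.

Let $X$ be the posterior mean of $\mu_s(1)$ given $\theta_*(1)$ and the $n$ rewards. Marginally, $X\sim\mathcal N(0,\frac3{4n})$. The learner's data are independent of $\mu_s(2)$, so its expected payoff is at most $\mathbb EX_+=\sqrt{3/4}/\sqrt{2\pi n}$. The oracle obtains at least $\mathbb E\max\{X,\theta_*(2)\}=1/\sqrt{2\pi n}$. The difference exceeds $1/(20\sqrt n)$. ∎

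**Proof of Theorem 4.** The exploration tasks cost at most $Crm_0$.

The meta-posterior before task $s$ is Gaussian, say $\mathcal N(\hat\theta_s,\hat\Sigma_s)$. Let $M_s$ be the design matrix of task $s$, and let $G_s=M_s^\top M_s$. Then
$$\hat\Sigma_{s+1}^{-1}-\hat\Sigma_s^{-1}=M_s^\top(I+M_s\Sigma_0M_s^\top)^{-1}M_s\succeq G_s/(1+n\sigma_0^2).\tag{8}$$
The increment equals $W^{-1}$ in an exploration task. So $\hat\Sigma_s\preceq W/m_0$ for $s>m_0$.

Fix $s>m_0$. Given the past, $\theta_*$ and $\theta'$ are i.i.d. Thus the task contributes $\mathbb E[\mathrm{SR}(\pi_{\theta'},\theta_*)-\mathrm{SR}^*(\theta')]$ to the price. We apply (7) with $u=0$ and $v=v_s=\theta_*-\theta'$.

*The linear term.* Its expectation is $\mathbb E[g(\theta_*)^\top(\theta_*-\hat\theta_s)]$, where $g=a_*+\bar a$.

The vector $a_*(\theta)$ is a subgradient of $\theta\mapsto\mathbb E_{P_\theta}\max_aa^\top\mu$. Likewise, $\bar a(\theta)$ is a subgradient of the optimal expected payoff. Indeed, under $P_{\theta+v}$ one can feed $Y_t-A_t^\top v$ to $\pi_\theta$, and this changes its expected payoff by exactly $\bar a(\theta)^\top v$.

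So $g$ is a bounded subgradient of a convex function. Its distributional derivative $H$ is therefore a measure with positive semidefinite values.

Let $f_s$ and $f$ be the densities of the meta-posterior and of $Q$. Gaussian integration by parts gives
$$\mathbb E[g(\theta_*)^\top(\theta_*-\hat\theta_s)\mid\text{past}]=\int f_s\,\mathrm{tr}(\hat\Sigma_s\,dH)\le\frac1{m_0}\int f_s\,\mathrm{tr}(W\,dH).$$
Bayes' formula gives $\mathbb Ef_s(\theta)=f(\theta)$ for every $\theta$. Taking expectations and integrating by parts again bounds the linear term by
$$\frac1{m_0}\mathbb E\big[g(\theta_*)^\top W\Sigma_q^{-1}(\theta_*-\psi_q)\big]\le\frac{2}{m_0}\mathbb E\|W\Sigma_q^{-1}(\theta_*-\psi_q)\|_{\mathcal A}\le\frac{Cr\sqrt{\kappa\beta}}{m_0}.$$
The last step uses (5), together with $W\Sigma_q^{-1}W\preceq\beta W$ and $a^\top Wa\le2\kappa d/n$.

*The remainder.* In this step, $O(\cdot)$ may depend on $n,\mathcal A,\Sigma_0,\Sigma_q$. Put $X=(1+\|\varepsilon\|+h)^2e^{h(\|\varepsilon\|+h)}$. Since $|S|\le\sqrt q\,\|\varepsilon\|$, we have $|L-1|\le\sqrt qX$ and $|L-1-S|\le qX$. By Cauchy–Schwarz and the moment bounds on $\Delta$,
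$$|R|\le h\,\mathbb E'[\sqrt q\,X(\Delta+1)]\le O(1)\,he^{Ch^2}\sqrt{\mathbb E'q}.$$
Also, $\mathbb E'q\le\mathbb E'[Lq]+h^3$. The quantity $\mathbb E'[Lq]$ is the conditional mean of $v_s^\top G_sv_s$ in the actual task. Therefore
$$\sum_{s>m_0}\mathbb E|R_s|\le O(1)\Big(\sum_s\mathbb E\,h_s^2e^{Ch_s^2}\Big)^{1/2}\Big(\sum_s\mathbb E\,v_s^\top G_sv_s+\sum_s\mathbb E\,h_s^3\Big)^{1/2}.$$

Given the past, $v_s\sim\mathcal N(0,2\hat\Sigma_s)$. For large $m$, the first sum is thus $O(m/m_0)=O(m^{1/2})$, and the third is $O(m/m_0^{3/2})=O(m^{1/4})$.

For the second sum, use
$$v_s^\top G_sv_s\le(v_s^\top\hat\Sigma_s^{-1}v_s)\,\mathrm{tr}(\hat\Sigma_sG_s).$$
The first factor has law $2\chi^2_d$, so its maximum over $s$ has mean $O(\log m)$. The traces are bounded. By (8), each is at most $O(1)$ times the increase in $\log\det\hat\Sigma_s^{-1}$, so they sum to $O(\log m)$ on every path. The second sum is therefore $O(\log^2m)$, and the remainders total $O(m^{3/8})$.

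Altogether,
$$\mathrm{BPR}\le Cr\big(m_0+m\sqrt{\kappa\beta}/m_0\big)+O(m^{3/8}).$$
Substituting $m_0$ completes the proof. ∎

## C Frequentist Analysis

**Proof of Theorem 6.** For (2) and (3) respectively, take
$$m_0=\big\lceil\bar\kappa^{1/3}m^{2/3}+C_0\sqrt{\Lambda dDm}\,\big\rceil,\qquad m_0=\Big\lceil C_0\sqrt{m(\sqrt{\bar\kappa\beta}+\Lambda dD)}\,\Big\rceil,$$
where $C_0$ is a large constant. Exploration costs at most $Crm_0$, which settles the case $m_0\ge m$. Otherwise $m_0\ge C_0^2\Lambda dD$.

We have $\theta_*-\hat\theta=\Sigma_0^{1/2}u+v$. Here $u\sim\mathcal N(0,I/m_0)$ and $v\sim\mathcal N(0,V^{-1}/m_0)$ are independent of each other and of $\theta_*$.

Apply (1) in both directions, and use $\mathrm{SR}^*(\hat\theta)\le\mathrm{SR}(\pi_{\theta_*},\hat\theta)$. With $g=a_*+\bar a$, this gives
$$\mathrm{SR}(\pi_{\hat\theta},\theta_*)-\mathrm{SR}^*(\theta_*)\le(g(\theta_*)-g(\hat\theta))^\top v-(\gamma(\theta_*)-\gamma(\hat\theta))^\top u+Cr\Lambda h^2e^{C\Lambda h^2}.\tag{9}$$
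By (5), $\mathbb Eh^2\le CdD/m_0$. Since $m_0\ge C_0^2\Lambda dD$, the last term of (9) has mean at most $Cr\Lambda dD/m_0$.

For every $\theta$,
$$|g(\theta)^\top v|\le2\|v\|_{\mathcal A},\qquad|\gamma(\theta)^\top u|\le\min\big\{2\|\Sigma_0^{1/2}u\|_{\mathcal A},\ Cr\sqrt\Lambda\,\|u\|\big\}.\tag{10}$$
By (5), the linear terms of (9) have mean at most $Cr\sqrt{\bar\kappa/m_0}$. Thus
$$\mathrm{PR}\le Cr\big(m_0+m\sqrt{\bar\kappa/m_0}+m\Lambda dD/m_0\big),$$
which gives (2).

For (3), let $\theta_*\sim Q$. The terms with $g(\theta_*)$ and $\gamma(\theta_*)$ have mean zero. In the other two linear terms, replace $v$ and $u$ by their conditional means given $\hat\theta$. These are centered Gaussians whose covariances are at most
$$m_0^{-2}V^{-1}\Sigma_q^{-1}V^{-1}\preceq\beta V^{-1}/m_0^2\qquad\text{and}\qquad m_0^{-2}\Sigma_0^{1/2}\Sigma_q^{-1}\Sigma_0^{1/2}\preceq\beta I/m_0^2 .$$
Now (10) bounds the mean of the linear terms by $Cr\sqrt{\bar\kappa\beta}/m_0$. This gives (3). ∎

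## D Lower Bounds

**Proof of Theorem 5.** We use the instance (4), where $k\ge2$. Let $\rho=k/\sqrt n$ and $B=C_1\sqrt\ell$, where $C_1$ is a large constant.

*A finite set of arms.* Fix unit vectors $x_1^\circ,\dots,x_n^\circ$ with $\sum_tx_t^\circ x_t^{\circ\top}=\frac nkI$. Such unit-norm tight frames exist in every size at least $k$. We take copies of a basis together with one frame of size in $[k,2k)$, so at most $3k$ of the vectors are distinct.

Let $\mathcal X$ be a $\frac1{Bm}$-net of the ball of radius $\frac12$ in $\mathbb R^k$, contained in that ball, with $|\mathcal X|\le(1+Bm)^k$. Let $\mathcal A_m$ consist of the arms $a(x_t^\circ,0)$ and the arms $a(x,y)$ with $x,y\in\mathcal X$. The argument below applies to both $\mathcal A=\mathcal A_\infty$ and $\mathcal A=\mathcal A_m$.

*The meta-prior.* Let
$$\theta_*=(\theta_x,\phi,-\alpha)\sim\mathcal N\big((0,0,-B\rho),\ \tfrac k{nb}I\big).$$
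Arms near $a(\pm x,0)$ and $a(0,y)$, with $\|x\|=\|y\|=\frac12$, show that $\|v\|_{\mathcal A}\ge c\|v\|$ for all $v$. So the symmetric convex hull of $\mathcal A$ contains a ball of radius $c$. Lemma 1 then gives $V^{-1}\preceq C(d/n)I$. Hence $b\le\beta\le Cb$.

With probability at least $\frac12$,
$$\|\theta_x\|\le B\rho/8\qquad\text{and}\qquad B\rho/2\le\alpha\le2B\rho .$$
The price is nonnegative, so it suffices to condition on such a pair $(\theta_x,\alpha)$. This leaves the law of $\phi$ unchanged.

*The payoff of any policy.* Fix $\theta_*$ and one task. Suppose that the policy pulls the arms $a(x_t,y_t)$ and recommends $a(\hat x,\hat y)$. Let $T=\sum_t\|y_t\|^2$.

The posterior of $\xi$ is Gaussian with precision $\frac nkI+\sum_tx_tx_t^\top$, whose trace is at most $2n-T$. So the trace of the posterior covariance is at least
$$\frac{k^2}{2n-T}\ge\frac{\rho^2}2+\frac{\rho^2T}{4n}.$$
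Let $\hat\xi$ be the posterior mean. Then $\hat x^\top\hat\xi-\frac\alpha2\|\hat x\|^2\le\|\hat\xi\|^2/(2\alpha)$. Moreover, $\mathbb E\|\hat\xi\|^2$ equals $\mathbb E\|\xi\|^2$ minus the expected trace of the posterior covariance. The expected payoff is therefore at most
$$U-\frac{\rho}{16B}\,\frac{\mathbb ET}{n}+\mathbb E\,\hat y^\top\phi,\qquad\text{where }U=\frac{\mathbb E\|\xi\|^2-\rho^2/2}{2\alpha}.\tag{11}$$

*The payoff of the oracle.* The oracle can pull the arms $a(x_t^\circ,0)$. Then $\mathbb E\|\hat\xi\|^2/(2\alpha)=U$, and $\zeta=\hat\xi-\theta_x\sim\mathcal N(0,\frac k{2n}I)$.

Let it first choose $y=\phi/(2\|\phi\|)$. It chooses $x=\hat\xi/\alpha$ if $\|\hat\xi\|\le\alpha/2$, and $x=0$ otherwise. The second case implies $\|\zeta\|>B\rho/8$ and $\|\hat\xi\|\le2\|\zeta\|$. For large $C_1$, it has probability at most $m^{-2}$. By Cauchy–Schwarz, it costs at most
$$\frac2\alpha\,(\mathbb E\|\zeta\|^4)^{1/2}\,\frac1m\le\frac{4\rho}{Bm}.$$

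The oracle then rounds $x$ and $y$ to $\mathcal X$. Rounding $y$ costs at most $\|\phi\|/(Bm)$. Rounding $x$ costs at most $\frac\alpha2(Bm)^{-2}$, plus $2\|\zeta\|/(Bm)$ in the second case. Since $\mathbb E\|\phi\|\le\rho$ and $\mathbb E\|\zeta\|\le\rho$, the oracle's payoff averaged over $\phi$ is at least
$$U+\tfrac12\mathbb E\|\phi\|-\frac{8\rho}{Bm}.\tag{12}$$

*Learning $\phi$.* Now fix a meta-learner. Let $T_{\rm tot}$ be the sum of $T$ over all tasks, and let $z=\mathbb ET_{\rm tot}/n$. Condition on all observations, the learner's random seed, and $\xi_1,\dots,\xi_m$. Then $\phi$ is Gaussian with some mean $\hat\phi$, and its precision matrix has trace $nb+T_{\rm tot}$.

Let $e$ be a unit vector with $e^\top\hat\phi=\|\hat\phi\|$, and let $\phi_\perp$ be the component of $\phi$ orthogonal to $e$. In every task $s$,
$$\mathbb E\big[\tfrac12\|\phi\|-\hat y_s^\top\phi\big]\ge\tfrac12\mathbb E\big[\|\phi\|-e^\top\phi\big]\ge\mathbb E\frac{\|\phi_\perp\|^2}{4\|\phi\|}\ge\frac{(\mathbb E\|\phi_\perp\|)^2}{4\,\mathbb E\|\phi\|}.$$

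Conditionally, $\phi_\perp$ is a centered Gaussian. The trace of its covariance is at least the sum of the $k-1$ smallest eigenvalues of the posterior covariance. This sum is at least $(k-1)^2/(nb+T_{\rm tot})$.

A centered Gaussian $Z$ satisfies $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$, and hence $(\mathbb E\|Z\|)^2\ge\frac13\mathbb E\|Z\|^2$. Jensen's inequality now gives
$$(\mathbb E\|\phi_\perp\|)^2\ge\frac{(k-1)^2}{3n(b+z)}\ge\frac{\rho^2}{12(b+z)}.$$
Since $\mathbb E\|\phi\|\le\rho/\sqrt b$, we obtain
$$\mathbb E\big[\tfrac12\|\phi\|-\hat y_s^\top\phi\big]\ge\frac{\rho\sqrt b}{48(b+z)}.\tag{13}$$

*Conclusion.* Given $\theta_*$ and the past, the learner follows a single-task policy. So (11)–(13) bound its price from below by
$$\frac\rho B\Big[\frac z{16}+\frac{Bm\sqrt b}{48(b+z)}-8\Big]\ge\frac\rho B\Big[\frac{(Bm)^{1/2}b^{1/4}}{14}-\frac b{16}-8\Big].$$
Here we added and subtracted $b/16$ and used the AM–GM inequality.

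Since $b\le(Bm)^{2/3}$, we have $b\le(Bm)^{1/2}b^{1/4}$. For large $C_1$, the bound is thus at least $\rho\,b^{1/4}\sqrt{m/B}/224$, as claimed. ∎

**Proof of Corollary 9.** Take $\mathcal A=\mathcal A_m$, which has at most $(Cm)^{2d}$ arms. Replace $\Sigma_0$ by $\Sigma_0+\epsilon^2I$, by adding independent $\epsilon Z_s$ with $Z_s\sim\mathcal N(0,I)$ to the task parameters.

Given $\theta_*$ and all $\mu_s$ and $Z_s$, the two laws of the trajectory have KL divergence at most $\frac n2\epsilon^2\sum_s\|Z_s\|_{\mathcal A}^2$. By Pinsker's inequality, the expected total payoff under $Q$ changes by $O(\epsilon)$. This holds uniformly over all algorithms, including those that know $\theta_*$. For small enough $\epsilon$, at least half of the lower bound remains. We also retain $\sigma_0^2\le d/n$ and $b\le\beta\le Cb$.

The new $\Sigma_0$ is invertible. Change coordinates by $a\mapsto\Sigma_0^{1/2}a/\sigma_0$ and $\mu\mapsto\sigma_0\Sigma_0^{-1/2}\mu$. This preserves all rewards and $\beta$, puts the arms in the unit ball, and makes the covariance $\sigma_0^2I$. ∎

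## E Proof for Gaussian Multi-Armed Bandits

**Proof of Theorem 8.** In each task, generate $n$ rewards of arm 1 in advance. Let $X_j$ be the posterior mean of that arm under $P_\theta$ after the first $j$ of them. Then $X_{n-1}\sim\mathcal N(\theta_1,\tau^2)$. The increment $X_n-X_{n-1}\sim\mathcal N(0,\omega^2)$ is independent of the first $n-1$ rewards. Here
$$\tau^2=\frac{(n-1)\sigma_0^4}{1+(n-1)\sigma_0^2},\qquad\omega^2=\frac{\sigma_0^4}{(1+n\sigma_0^2)(1+(n-1)\sigma_0^2)},\qquad\frac{\tau^2}{\omega^2}=\nu .$$

Let $w=\max\{\theta_2,\theta_3\}$. Given $\theta$, the controls carry no information, so the oracle's payoff is $\mathbb E\max\{X_n,w\}$. Let $\mathcal E$ be the event that exactly one of $\hat A=1$ and $X_n>w$ holds. The excess loss of any policy is
$$\mathbb E\big[|X_n-w|\,\mathbf 1_{\mathcal E}\big]+\mathbb E\big[(w-\theta_{\hat A})\,\mathbf 1\{\hat A\ne1\}\big].\tag{14}$$

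Set $\epsilon=m^{-1/(2\nu+3)}$ and $u=\tau\sqrt{2\log(1/\epsilon)}$. For standard Gaussian $Z$, let $\Psi(x)=\mathbb E(\omega Z-|x|)_+$. Gaussian tail estimates give
$$\mathbb P\big(|\tau Z|\ge u+O(1)\big)=\epsilon^{1+o(1)},\qquad\Psi(u+O(1))=\epsilon^{\nu+o(1)}.$$
Both $m\epsilon^{1+\nu}$ and $\sqrt{m/\epsilon}$ equal $m^{(\nu+2)/(2\nu+3)}$.

*Lower bound.* Let $\delta=\frac1{16}(nm\epsilon)^{-1/2}$, $\theta^+=(0,0,-\delta)$ and $\theta^-=(0,-\delta,0)$. Let $F$ be the event that a control is pulled in a given task.

The event $F$ does not depend on the $n$-th reward of arm 1. On $F$, neither does the recommendation. Under $\theta^+$, we have $\mathbb P(|X_{n-1}|\ge u)\le\epsilon$. So the first term of (14) is at least
$$\mathbb E[\mathbf 1_F\Psi(X_{n-1})]\ge\Psi(u)\,(\mathbb P(F)-\epsilon).$$
If the expected number of tasks in which $F$ occurs exceeds $2m\epsilon$ under $\theta^+$, the price is at least $m\epsilon^{1+\nu+o(1)}$.

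Otherwise, the KL divergence between the trajectory laws under $\theta^+$ and $\theta^-$ is at most $nm\epsilon\delta^2=1/256$. Their total variation distance is then below $1/16$. In each task, one of the following holds under $\theta^+$.

- Arm 1 is recommended with probability at least $3/4$. Then $\hat A=1$ and $X_n<0$ with probability at least $1/4$. So (14) is at least a positive constant that depends only on $n$ and $\sigma_0$.
- Arm 3 is recommended with probability at least $1/8$. Then (14) is at least $\delta/8$.
- Arm 2 is recommended with probability at least $1/8$. Then (14) is at least $\delta/16$ under $\theta^-$.

For large $m$, one of the two prices is therefore at least $m\delta/32$, which has order $\sqrt{m/\epsilon}$.

*Upper bound.* Devote $\lceil\sqrt m\,\rceil$ tasks to each arm, at total cost $O(\sqrt m)$. The sample means, clipped to $[-1,1]$, give an estimate $\hat\theta$ whose error $e=\|\hat\theta-\theta\|_\infty$ satisfies $e\le2$ and $\mathbb Ee^2=O(m^{-1/2})$. Let $J_j$ be the value of $X_j-w$ computed with $\hat\theta$ in place of $\theta$. Then $|J_j-(X_j-w)|\le2e$.

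In each later task, first pull arm 1 exactly $n-1$ times.

- If $|J_{n-1}|\ge u$, give the last pull to a control, alternating between the two across tasks. Recommend arm 1 if $J_{n-1}>0$.
- Otherwise, pull arm 1 again. Recommend it if $J_n>0$.

When arm 1 is not recommended, recommend the control with the higher sample mean over the diverted pulls of earlier tasks. Choose arbitrarily until both have been sampled.

Given $\hat\theta$, the first case occurs independently across tasks with probability $p=\epsilon^{1+o(1)}$, uniformly in $\theta$ and $\hat\theta$. For large $m$, it contributes at most $p\,\Psi(u-4)$ to the first term of (14).

In the second case, $\mathcal E$ implies $|X_n-w|\le2e$. Since $X_n$ has a bounded density, this case contributes $O(e^2)$.

After $N$ diverted pulls, the second term of (14) is $O((1+N)^{-1/2})$. Before the $j$-th later task, $N\sim\mathrm{Bin}(j-1,p)$, so $\mathbb E(1+N)^{-1/2}\le(jp)^{-1/2}$.

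Summing over the tasks, the price is at most
$$O(\sqrt m)+m\epsilon^{1+\nu+o(1)}+\sqrt{m/\epsilon^{1+o(1)}}=m^{\frac{\nu+2}{2\nu+3}+o(1)}.\qquad∎$$
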